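\documentclass[11pt,reqno]{amsart}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\jx}{\langle\xi\rangle}

\begin{document}

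\title[Lead-lag estimation over all sampling schemes]
{The optimal rate of lead-lag estimation between fractional Brownian motions over all exogenous sampling schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two fractional Brownian motions with Hurst parameters in $(0,1)$, driven by Brownian motions with correlation $0<|\rho|<1$, are observed without noise at $n_1$ and $n_2$ times which are independent of the processes. We prove that no choice of times and no estimator recovers the lead-lag parameter at a rate faster than $1/(n_1n_2)$. If $n_1\wedge n_2\gg\log^4(n_1n_2)$, this rate is attained by a deterministic scheme and an estimator which does not use the Hurst parameters. Under the same condition, an asymptotic tail bound $e^{-\phi(x)}$ for the normalized error, with $\phi(x)$ and $x/\phi(x)$ nondecreasing, is attainable if and only if $\int_1^\infty\sqrt{\phi(x)}\,x^{-3/2}dx<\infty$. For Hurst parameters greater than $1/2$ and sample sizes of order $n$, every $n^{-a}$ with $3/2<a\le2$ is the minimax rate of some scheme satisfying the assumptions of Chiba's consistency theorem, which itself gives a rate of essentially $n^{-1}$.
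\end{abstract}

\maketitle

\section{Introduction}

Two prices show a lead-lag effect when one of them repeats part of the movement of the other after a delay. In high-frequency data this delay can be as short as the time between two observations. It is therefore important to know how finely a given amount of data can resolve it.

\citet{HRY} modelled the effect by a pair of processes which becomes a semimartingale once one component is shifted by an unknown time $\theta$. They estimated $\theta$ by maximizing a shifted Hayashi--Yoshida covariation over a grid. \citet{Chiba} treated processes driven by correlated fractional Brownian motions (fBMs) with Hurst parameters $H_1,H_2>1/2$. His estimator does not use $H_1,H_2$, and it is consistent for a class of irregular, non-synchronous observation times which are independent of the fBMs. In both papers the rate is governed by the longest gap between observations, so with $n$ observations it is never better than $n^{-1}$.

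Remark 4.7 of \citet{Chiba} raises the problems of improving this rate and of removing the restriction on the Hurst parameters. It points to \citet{Koike}, who found the local rate $n^{-3/2}$ at $\theta=0$ for Brownian motions observed at equidistant times. Since Chiba's theorem allows many other sampling schemes, we are led to the following question. If the processes are observed $n_1$ and $n_2$ times, and the times are arbitrary but independent of the processes, how accurately can $\theta$ be estimated?

We answer this question in Chiba's noise-free model, for all $H_1,H_2\in(0,1)$ and correlation $0<|\rho|<1$.
\begin{enumerate}
\item No scheme and no estimator has a rate faster than $1/(n_1n_2)$. This follows from a non-asymptotic inequality which constrains the error at all small scales at once (Theorem \ref{thm:lower} and Corollary \ref{cor:rate}).
\item If $n_1\wedge n_2\gg\log^4(n_1n_2)$, this rate is attained without a logarithmic loss and without knowledge of $H_1,H_2,\rho$. The inequality is sharp enough to give an integral test for the attainable tails of the error (Theorem \ref{thm:test}).
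\item Suppose that each point of a Poisson sampling scheme is followed by a second observation after a short random delay. If $H_1,H_2\ge1/2$, the minimax rate can be any $n^{-a}$ with $3/2<a<2$, according to the law of the delay (Theorem \ref{thm:echo}).
\end{enumerate}
For $H_1,H_2>1/2$ and $n_1=n_2=n$, the schemes in (2) and (3) satisfy Chiba's assumptions. Thus the best rate within his framework is $n^{-2}$, and not $n^{-3/2}$. The gain comes from the short gaps between observations.

The counting behind the exponent $2$ is known in discrete problems: about $\sqrt m$ positions in each of two strings can be aligned by every one of $m$ shifts. It is used in sublinear string comparison and shift finding \citep{Batu,Andoni}, where square-root lower bounds are also known, and in coprime sampling \citep{VP}. Our deterministic scheme borrows this device. Counting alone does not give a lower bound in continuous time, because there is no smallest scale, the increments are dependent, and $\theta$ can be located far more precisely than the length of the increments used. Other frameworks for lead-lag analysis include the multi-scale model of \citet{HK} and the point process model of \citet{SHK}. The latter paper proves minimax bounds when the lag is carried by the time stamps themselves. In our setting the time stamps alone contain no information on $\theta$.

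Section \ref{sec:pre} collects the tools and computes the covariance of the two fBMs. Section \ref{sec:model} specifies the model. The estimator and the main theorems are in Section \ref{sec:main}. Section \ref{sec:proofs} proves the lower bounds and a general error bound for the estimator. Section \ref{sec:ex} treats the two sampling schemes and completes the proofs.

\section{Preliminaries}\label{sec:pre}

\begin{notation}
We fix $T,\delta>0$ and put $L=T+\delta$ and $\Theta=(-\delta,\delta)$. We write $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$ and $\jx=1\vee|\xi|$. The length of an interval $I$ is $|I|$. The positive constants $c,C$ and those implied by $\lesssim$ may change from line to line. They never depend on the observation times, the sample sizes or $\theta$.
\end{notation}

\subsection{Tools from fractional calculus and statistics}

For $H\in(0,1)$ let $\kappa_H=(\Gamma(2H+1)\sin\pi H)^{1/2}$ and
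\[
\|f\|_H^2=\frac{\kappa_H^2}{2\pi}\int|\hat f(\xi)|^2|\xi|^{1-2H}d\xi,\qquad
[\varphi]_H^2=\int|\hat\varphi(\xi)|^2|\xi|^{2H-1}d\xi .
\]
If $f\in L^1\cap L^\infty$ and $\varphi\in L^1$, then mollification, Parseval's formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:dual}
\Bigl|\int f\varphi\Bigr|\lesssim\|f\|_H[\varphi]_H .
\end{equation}

Let $I^\beta f(r)=\Gamma(\beta)^{-1}\int_r^\infty(t-r)^{\beta-1}f(t)dt$ for $\beta>0$, and $I^\beta f=-(I^{\beta+1}f)'$ for $-1/2<\beta\le0$. From a Brownian motion $W$, the Molchan--Golosov representation produces an fBM $B$ with Hurst parameter $H=\beta+1/2$ such that
\begin{equation}\label{eq:MG}
B(f):=\int f\,dB=\kappa_H\int_0^\infty r^{-\beta}I^\beta(t^\beta f)(r)\,dW_r,\qquad \E|B(f)|^2=\|f\|_H^2 .
\end{equation}
Here $f$ is a step function on $[0,\infty)$ or belongs to $C_c^\infty(0,\infty)$, and $t^\beta f$ denotes the function $t\mapsto t^\beta f(t)$. See \citet{PT} and \citet[Section 5.1]{Nualart}. For $H>1/2$ this is the representation used by \citet{Chiba}.

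We need two standard inequalities. The first is due to Bretagnolle and Huber; see \citet[Lemma 2.6]{Tsy}.

\begin{lemma}\label{lem:BH}
If probability measures $P,P'$ have Kullback--Leibler divergence $\mathcal K$, then $P(A)+P'(A^c)\ge\frac12e^{-\mathcal K}$ for every event $A$.
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $Y,Y'$ be jointly Gaussian centered vectors in $\R^M$, each with a covariance matrix of operator norm at most $10$. There is an absolute constant $c>0$ such that
\[
\PP\{|Y\cdot Y'-\E(Y\cdot Y')|\ge\epsilon M\}\le4e^{-c\epsilon^2M},\qquad0<\epsilon\le1 .
\]
\end{lemma}
\begin{proof}
We have $4Y\cdot Y'=|Y+Y'|^2-|Y-Y'|^2$. Each square has the law of $\sum_{i\le M}\lambda_iz_i^2$, with independent standard normal $z_i$ and $0\le\lambda_i\le40$. By \citet[Lemma 1]{LM}, such a sum differs from its mean by more than $2|\lambda|_2\sqrt x+2|\lambda|_\infty x$ with probability at most $2e^{-x}$. Take $x=c\epsilon^2M$.
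\end{proof}

\subsection{Correlated fBMs}

Let $W^1,W^2$ be Brownian motions with constant correlation $\rho\in[-1,1]$. Let $B^l$ be obtained from $W^l$ by \eqref{eq:MG} with Hurst parameter $H_l\in(0,1)$. Then
\begin{equation}\label{eq:maxcor}
|\E\{B^1(f)B^2(g)\}|\le|\rho|\,\|f\|_{H_1}\|g\|_{H_2}.
\end{equation}
Put $d=H_1-H_2$ and
\[
q(\xi)=\frac{\kappa_{H_1}\kappa_{H_2}}{2\pi}|\xi|^{1-H_1-H_2}e^{i\pi d\operatorname{sgn}(\xi)/2},\qquad
Q(F,G)=\int\hat F(\xi)\hat G(-\xi)q(\xi)\,d\xi .
\]
Note that $|Q(F,G)|\le\|F\|_{H_1}\|G\|_{H_2}$. The next formula extends Proposition 2.9 of \citet{Chiba} to all Hurst parameters.

\begin{proposition}\label{prop:cov}
If each of $f,g$ is a smooth function or a step function with compact support in $(0,\infty)$, then $\E\{B^1(f)B^2(g)\}=\rho\,Q(t^df,t^{-d}g)$.
\end{proposition}
\begin{proof}
Let $f,g$ be smooth and $\beta_l=H_l-1/2$. By \eqref{eq:MG} we must show that
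\begin{multline}\label{eq:cont}
\int_0^\infty r^{-\beta_1-\beta_2}I^{\beta_1}(t^{\beta_1}f)(r)\,I^{\beta_2}(t^{\beta_2}g)(r)\,dr\\
=\frac1{2\pi}\int(t^{\beta_1-\beta_2}f)^\wedge(\xi)\,(t^{\beta_2-\beta_1}g)^\wedge(-\xi)\,
|\xi|^{-\beta_1-\beta_2}e^{i\pi(\beta_1-\beta_2)\operatorname{sgn}(\xi)/2}d\xi .
\end{multline}
Suppose first that $\beta_1,\beta_2\in(0,1/2)$. For $0<s<t$,
\[
s^{\beta_2}t^{\beta_1}\int_0^sr^{-\beta_1-\beta_2}(s-r)^{\beta_1-1}(t-r)^{\beta_2-1}dr
=\int_{-\infty}^s(s-r)^{\beta_1-1}(t-r)^{\beta_2-1}dr .
\]
Indeed both sides equal $\mathrm B(\beta_1,1-\beta_1-\beta_2)(t-s)^{\beta_1+\beta_2-1}$, the left one by Euler's formula $\int_0^1x^{a-1}(1-x)^{b-1}(1-zx)^{-a-b}dx=\mathrm B(a,b)(1-z)^{-a}$. The case $s>t$ is symmetric. By Fubini's theorem, the left side of \eqref{eq:cont} is therefore $\int_\R I^{\beta_1}(t^df)\,I^{\beta_2}(t^{-d}g)$. Since $I^\beta$ has Fourier multiplier $|\xi|^{-\beta}e^{i\pi\beta\operatorname{sgn}(\xi)/2}$, Parseval's formula gives \eqref{eq:cont}.

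Both sides of \eqref{eq:cont} are holomorphic on $\{|\operatorname{Re}\beta_l|<1/2,\ l=1,2\}$. On the left this is because $I^\beta(t^\beta f)=-I^{\beta+1}((t^\beta f)')$ is holomorphic in $\beta$, locally uniformly bounded on $r\ge0$, and zero for large $r$. On the right the Fourier transforms decay rapidly, locally uniformly in $(\beta_1,\beta_2)$. Hence \eqref{eq:cont} holds for all $H_1,H_2$.

Step functions are treated by mollification. The required convergence in $\|\cdot\|_{H_l}$ follows by dominated convergence from
\begin{equation}\label{eq:BV}
|\hat F(\xi)|\le\|F\|_{L^1}\wedge\bigl(\mathrm{TV}(F)/|\xi|\bigr),
\end{equation}
where $\mathrm{TV}$ denotes total variation on $\R$.
\end{proof}

The correlation between short increments is described by
\begin{equation}\label{eq:gamma}
\gamma(y)=Q(\one_{(0,1]},\one_{(y,y+1]})=\int4\sin^2(\xi/2)\,\xi^{-2}q(\xi)e^{i\xi y}d\xi .
\end{equation}
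We have $|\gamma|\le1$. The integrand is integrable, so $\gamma$ is uniformly continuous and vanishes at infinity.

\begin{lemma}\label{lem:gamma}
{\rm(1)} As $h\downarrow0$, uniformly for $s,t$ in a compact subset of $(0,\infty)$,
\[
h^{-H_1-H_2}\E\{(B^1_{s+h}-B^1_s)(B^2_{t+h}-B^2_t)\}=\rho\gamma((t-s)/h)+o(1).
\]
{\rm(2)} The number $\gamma_*=\inf_{y\in\R}\max_{j\in\Z}|\gamma(y+j)|$ is positive.
\end{lemma}
\begin{proof}
(1) The function $r\mapsto(r^d-s^d)\one_{(s,s+h]}(r)$ has $L^1$ norm $O(h^2)$ and total variation $O(h)$. By \eqref{eq:BV} its $\|\cdot\|_{H_1}$ norm is $O(h^{1+H_1})$. The same argument applies to the second increment. So Proposition \ref{prop:cov} and scaling show that the left side is $\rho(s/t)^d\gamma((t-s)/h)+O(h)$. If $|t-s|\le\sqrt h$ then $(s/t)^d=1+o(1)$, and otherwise $\gamma((t-s)/h)=o(1)$.

(2) The maximum is a continuous periodic function of $y$, so it suffices to show that it has no zero. If $\gamma(y+j)=0$ for all $j$, then the $2\pi$-periodization of the integrand in \eqref{eq:gamma} vanishes almost everywhere. But as $\xi\to0$ this periodization equals $4\sin^2(\xi/2)\{\xi^{-2}q(\xi)e^{i\xi y}+O(1)\}$, and $|\xi^{-2}q(\xi)|\to\infty$.
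\end{proof}

\section{Model assumptions}\label{sec:model}

\subsection{The observed processes}

We use the model of \citet[Assumption 3.1]{Chiba}, with $H_1,H_2\in(0,1)$. Write $\theta^\pm=\max(\pm\theta,0)$.

\begin{assumption}\label{ass:X}
For some $\theta\in\Theta$ and all $t\in[0,L]$,
\[
X^1_t=x^1+\sigma_1B^1_{t+\theta^+}+A^1_t,\qquad X^2_t=x^2+\sigma_2B^2_{t+\theta^-}+A^2_t .
\]
Here $x^1,x^2$ are random variables and $\sigma_1\sigma_2\ne0$. The drifts $A^1,A^2$ are Lipschitz, with a finite random Lipschitz constant which does not depend on $\theta$.
\end{assumption}

The last requirement is used only to make the upper bounds uniform in $\theta$. The \emph{pure model} is the case $x^l=0$, $A^l=0$, $\sigma_l=1$, with $H_1,H_2,\rho$ known. We prove the lower bounds there. As minimax bounds they then hold for every class of models which contains it.

\subsection{Observation}

\begin{definition}
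A \emph{sampling scheme} is a pair of random finite sets $\cT^1,\cT^2\subset[0,L]$, each containing $0$ and $L$. The pair is independent of $(B^1,B^2)$ and its law does not depend on $\theta$. The set $\cT^l$ cuts $(0,L]$ into a family $\cI^l$ of half-open intervals, called \emph{gaps}, and $N_l=\#\cI^l$. An \emph{estimator} is a measurable function of the data $\{(t,X^l_t):t\in\cT^l\}$, $l=1,2$.
\end{definition}

The sets $\cT^1$ and $\cT^2$ may depend on each other. For comparison we recall the conditions which \citet[Assumption 3.5]{Chiba} imposes on a sequence of schemes. Let $r_n$ be the length of the longest gap, let $S_l=\sum_{I\in\cI^l}|I|^{2H_l}$, and let $v_n\to0$ be deterministic. For $l=1,2$:
\begin{itemize}
\item[(B1)] the times for $X^1$, the times for $X^2$ and $(B^1,B^2)$ are independent;
\item[(B2)] for some $c,\epsilon>0$, $\sum_{I\in\cI^l,\,I\subset[\epsilon,T]}|I|^{H_1+H_2}\ge c\sqrt{S_1S_2}$ with probability tending to one;
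\item[(B3)] for each $\mu>0$ there is $\mu'>\mu$ such that $r_n^{2H_l-1+\mu}/\sum_{I\in\cI^l,\,I\subset[0,T]}|I|^{2H_l}=O_p(v_n^{\mu'})$;
\item[(B4)] $v_n^{2-(H_1\vee H_2)}\E(N_1+N_2)\to0$.
\end{itemize}
Under these conditions, for $H_1,H_2>1/2$, $\rho\ne0$ and a suitable grid, his estimator has error $o_p(v_n)$. We do not assume (B1)--(B4), but we verify them for our examples in Proposition \ref{prop:B}.

\section{Construction of an estimator and main results}\label{sec:main}

\subsection{The idea}

This subsection is informal. An increment of $X^1$ and an increment of $X^2$, both of length $h$, are noticeably correlated only if the lag aligns them to within $O(h)$. With $n_1$ and $n_2$ such increments there are $n_1n_2$ pairs. If the differences of their positions are well spread, each lag aligns about $n_1n_2h$ pairs. This suggests the resolution $1/(n_1n_2)$.

To choose among all $1/h$ candidate lags, however, one needs about $\log(1/h)$ aligned pairs per candidate. We avoid this loss by searching globally at a slightly coarser scale, and only locally at each finer scale. Providing $M_k$ aligned pairs at scale $2^k/(n_1n_2)$ uses a fraction of order $(M_k2^{-k})^{1/2}$ of the observations, and the search at that scale fails with probability about $e^{-cM_k}$. So we can afford any sequence with $\sum_k(M_k2^{-k})^{1/2}<\infty$. Theorem \ref{thm:lower} says that every scheme and every estimator obeys the same constraint.

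\subsection{Definition of the estimator}

The \emph{tuning} consists of positive numbers $u_n\to0$ and nondecreasing integer sequences $(w_k)_{k\ge1}$, $(M_k)_{k\ge1}$, not depending on $n$, with
\begin{equation}\label{eq:tuning}
w_1=1,\quad w_{k+1}\le w_k+1,\quad w_k\to\infty,\qquad 2^{k/2}\le M_k=O(4^k).
\end{equation}
For large $n$ put $K=\lceil4\log_2\log(1/u_n)\rceil$, and for $1\le k\le K$ put
\[
h_k=2^ku_n,\qquad\cG_k=h_k\Z\cap[-\delta-T/8,\ \delta+T/8].
\]

\begin{definition}
Let $\tau\in\cG_k$. A number $s\in\frac{h_k}{2k}\Z$ with $s\wedge(s+\tau)\in[T/4,3T/4]$ is a \emph{match} for $(k,\tau)$ if $s$ and $s+h_k$ are within distance $h_k/k$ of $\cT^1$, and $s+\tau$ and $s+\tau+h_k$ are within distance $h_k/k$ of $\cT^2$. The pair $(k,\tau)$ is \emph{covered} if it has $M_k$ matches at mutual distances at least $\sqrt{u_n}$.
\end{definition}

If $(k,\tau)$ is covered, let $s_1<\dots<s_{M_k}$ be the lexicographically first such list and set
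\begin{equation}\label{eq:U}
\cU_k(\tau)=\frac1{M_k}\sum_{i=1}^{M_k}
\bigl(X^1_{[s_i+h_k]_1}-X^1_{[s_i]_1}\bigr)\bigl(X^2_{[s_i+\tau+h_k]_2}-X^2_{[s_i+\tau]_2}\bigr),
\end{equation}
where $[t]_l$ is the point of $\cT^l$ nearest to $t$. Otherwise set $\cU_k(\tau)=0$. Ties are always resolved in favour of the smallest value.

\begin{definition}\label{def:est}
Let $\hat\theta^{(K)}$ maximize $|\cU_K|$ over $\cG_K$. For $k=K-1,\dots,1$, let $\hat\theta^{(k)}$ maximize $|\cU_k|$ over $\{\tau\in\cG_k:|\tau-\hat\theta^{(k+1)}|\le w_kh_k\}$. The estimator is $\hat\theta_n=\hat\theta^{(1)}$.
\end{definition}

\subsection{Main theorems}

Let $J\subset\Theta\setminus\{0\}$ be a compact interval of positive length. For a scheme and an arbitrary estimator $\tilde\theta$, define the average error probability
\[
p(h)=\frac1{|J|}\int_J\PP_\theta\{|\tilde\theta-\theta|\ge h\}\,d\theta .
\]
A lower bound for $p(h)$ is also a lower bound for the supremum over $\theta$.

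\begin{theorem}\label{thm:lower}
Consider the pure model with $H_1,H_2\in(0,1)$ and $|\rho|<1$. There are $C,h_*>0$, depending only on $H_1,H_2,\rho,T,\delta,J$, such that every sampling scheme and every estimator satisfy
\begin{equation}\label{eq:main}
\int_0^{h_*}\sqrt{\log^+\frac1{16\,p(h)}}\ \frac{dh}{h^{3/2}}\le C\,\E\sqrt{N_1N_2}.
\end{equation}
\end{theorem}

In asymptotic statements, $n_1$ and $n_2$ depend on $n$ and tend to infinity with it.

\begin{corollary}\label{cor:rate}
In the setting of Theorem \ref{thm:lower}, suppose that $\E N_l\le n_l$ for $l=1,2$. Then
\[
p(h)\ge\tfrac1{16}\exp(-C^2n_1n_2h),\qquad0<h\le h_*/4 .
\]
Moreover, for any sequence of such schemes and any estimators $\tilde\theta_n$, the set of $\theta\in\Theta$ at which $n_1n_2(\tilde\theta_n-\theta)\to0$ in probability is Lebesgue null.
\end{corollary}

\begin{theorem}\label{thm:test}
Suppose that $(n_1\wedge n_2)/\log^4(n_1n_2)\to\infty$. Let $\phi\colon[1,\infty)\to(0,\infty)$ be such that $\phi(x)$ and $x/\phi(x)$ are nondecreasing, and consider the property
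\begin{equation}\label{eq:tail}
\limsup_{n\to\infty}\,\sup_{\theta\in\Theta}\PP_\theta\{n_1n_2|\tilde\theta_n-\theta|\ge x\}\le e^{-\phi(x)}
\quad\text{for all sufficiently large }x .
\end{equation}
\begin{enumerate}
\item[(a)] Suppose that $\int_1^\infty\sqrt{\phi(x)}\,x^{-3/2}dx<\infty$. Then there are deterministic schemes with $N_l\le n_l$ and a tuning, depending only on $\phi,n_1,n_2,T,\delta$, such that $\tilde\theta_n=\hat\theta_n$ satisfies \eqref{eq:tail} under Assumption \ref{ass:X} for all $H_1,H_2\in(0,1)$ and $\rho\ne0$.
\item[(b)] Suppose that the integral diverges. Then, in the pure model with $|\rho|<1$, \eqref{eq:tail} fails for all schemes with $\E N_l\le n_l$ and all estimators.
\end{enumerate}
\end{theorem}

For instance, tails $\exp(-x/\log^ax)$ are attainable exactly when $a>2$. In particular, exponential tails are impossible at the optimal rate.

Rates faster than $n^{-3/2}$ also arise without any design, from clustering of the observation times.

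\begin{definition}\label{def:echo}
Let $\alpha_1,\alpha_2\in(0,1)$, and let $\Pi^l$ be a Poisson process of intensity $n$ on $[0,L]$. Each $t\in\Pi^l$ has an \emph{echo} at $t+V_t/n$, where $\PP\{V_t\le y\}=y^{\alpha_l}$ for $y\in[0,1]$. The two Poisson processes and all the marks are independent. \emph{Poisson sampling with echoes} is the scheme in which $\cT^l$ consists of $0$, $L$, the points of $\Pi^l$ and their echoes in $[0,L]$.
\end{definition}

\begin{theorem}\label{thm:echo}
Consider Poisson sampling with echoes, with $\alpha:=\alpha_1+\alpha_2<1$. Put $u_n=n^{-(2+\alpha)/(1+\alpha)}$.
\begin{enumerate}
\item[(a)] Let $w_k=k$ and $M_k=\lceil2^{k/2}\rceil$. Under Assumption \ref{ass:X} with $\rho\ne0$,
\[
\lim_{x\to\infty}\limsup_{n\to\infty}\,\sup_{\theta\in\Theta}\PP_\theta\{|\hat\theta_n-\theta|\ge xu_n\}=0 .
\]
\item[(b)] In the pure model with $|\rho|<1$ and $\alpha_l<2H_l$ for $l=1,2$, every estimator satisfies $p(xu_n)\ge\frac18\exp(-Cx^{1+\alpha})$ whenever $n>1/L$ and $0<xu_n\le h_*$.
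\end{enumerate}
\end{theorem}

As $\alpha$ runs over $(0,1)$, the exponent $(2+\alpha)/(1+\alpha)$ runs over $(3/2,2)$. The condition $\alpha_l<2H_l$ is automatic if $H_l\ge1/2$.

\begin{remark}
Like \citet{Chiba}, we do not treat microstructure noise or observation times which depend on the processes. The upper bounds use very short increments and rely on the absence of noise. The lower bounds do not cover $|\rho|=1$.
\end{remark}

\section{Proofs of the general bounds}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:lower}}

Interchanging the indices if necessary, we assume $J\subset(0,\delta)$. Up to and including Proposition \ref{prop:two} the scheme is deterministic. Let $\mathcal V_l$ be the real linear span of $\{\one_I:I\in\cI^l\}$. We count the gaps of length about $1/\xi$ by
\[
m_l(\xi)=\sum_{I\in\cI^l}\omega_l(\xi|I|),\qquad
\omega_l(x)=\min\bigl(x^{1\wedge(2-2H_l)},\,x^{-2H_l}\bigr).
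\]
From the definition, and since $\omega_l(x)\gtrsim x$ on $(0,L]$,
\begin{equation}\label{eq:m}
\lambda^{-2}m_l(\xi)\le m_l(\lambda\xi)\le\lambda m_l(\xi)\quad(\lambda\ge1),\qquad
m_l(1)\gtrsim1,\qquad\sum_{j\ge0}m_l(2^j)\lesssim N_l .
\end{equation}
The last bound expresses that each gap serves essentially one frequency band. Our first lemma shows that $m_l(\xi)$ controls what the sample sees at frequency $\xi$, however irregular the gaps are.

\begin{lemma}\label{lem:osc}
Let $\xi>0$, and let $\psi\colon[0,L]\to\mathbb C$ be integrable with $|\int_s^t\psi|\le|t-s|\wedge\xi^{-1}$ for all $s,t\in[0,L]$. Then
\[
\Bigl|\int f\psi\Bigr|^2\lesssim\xi^{2H_l-2}m_l(\xi)\|f\|_{H_l}^2,\qquad f\in\mathcal V_l .
\]
\end{lemma}
\begin{proof}
Write $H=H_l$. Let $b_I$ be the average of $\psi$ over $I\in\cI^l$, and let $\psi_0=\sum_Ib_I\one_I$, a function on $\R$. Then $|b_I|\le1\wedge(\xi|I|)^{-1}$ and $\int f\psi=\int f\psi_0$. By \eqref{eq:dual} it suffices to prove $[\psi_0]_H^2\lesssim\xi^{2H-2}m_l(\xi)$. For $H=1/2$ this is immediate from $[\psi_0]_H^2=2\pi\sum_I|b_I|^2|I|$.

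\textbf{The case $H>1/2$.} By Plancherel's theorem,
\[
[\psi_0]_H^2=C\iint|\psi_0(x)-\psi_0(y)|^2|x-y|^{-2H}dx\,dy .
\]
The difference vanishes if $x,y$ lie in the same gap. Otherwise we bound its square by $2|\psi_0(x)|^2+2|\psi_0(y)|^2$. Hence
\[
[\psi_0]_H^2\lesssim\sum_I|b_I|^2\int_I\int_{\R\setminus I}|x-y|^{-2H}dy\,dx
\lesssim\sum_I|b_I|^2|I|^{2-2H}\le\xi^{2H-2}m_l(\xi).
\]

\textbf{The case $H<1/2$.} We use a maximal function argument in the style of \citet{Hedberg}. Let $G(x)=\int_{-\infty}^x\psi_0$. The Fourier transform of $G(\cdot+y)-G$ is $\hat\psi_0(\lambda)(e^{i\lambda y}-1)/(i\lambda)$, so
\[
[\psi_0]_H^2=C\iint|G(x+y)-G(x)|^2|y|^{-2-2H}dx\,dy .
\]
All values of $G$ lie in the convex hull of $\{\int_0^t\psi:t\in\cT^l\}$, which has diameter at most $1/\xi$. Thus $|G(x+y)-G(x)|\le\xi^{-1}\wedge(|y|\psi_0^*(x))$, where $\psi_0^*$ is the uncentered Hardy--Littlewood maximal function of $\psi_0$. We integrate in $y$ and use the boundedness of the maximal operator on $L^{1+2H}$:
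\[
[\psi_0]_H^2\lesssim\xi^{2H-1}\int(\psi_0^*)^{1+2H}
\lesssim\xi^{2H-1}\sum_I|b_I|^{1+2H}|I|\le\xi^{2H-2}m_l(\xi).\qedhere
\]
\end{proof}

Taking for $\psi$ a constant multiple of $e_\xi(t):=e^{-i\xi t}$, we obtain
\begin{equation}\label{eq:fhat}
|\hat f(\xi)|^2\lesssim\jx^{2H_1-2}m_1(\jx)\|f\|_{H_1}^2,\qquad f\in\mathcal V_1,\ \xi\in\R .
\end{equation}
The corresponding bound for the second process must deal with the weights $t^{\pm d}$ in Proposition \ref{prop:cov}. Fix a real $\chi\in C_c^\infty(0,\infty)$ equal to $1$ on a neighbourhood of $J+[0,L]$, and put $\nu_g(\xi)=\E\{B^1(\chi e_\xi)B^2(g)\}$.

\begin{lemma}\label{lem:nu}
For $g\in\mathcal V_2$ and $\xi\in\R$, we have $|\nu_g(\xi)|^2\lesssim\jx^{-2H_1}m_2(\jx)\|g\|_{H_2}^2$.
\end{lemma}
\begin{proof}
Let $\chi_d=t^d\chi$. Apply Proposition \ref{prop:cov} to $g\one_{(\eta,L]}$ and let $\eta\downarrow0$. Since $d<1$, this gives
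\[
\nu_g(\xi)=\rho\int_0^Lg(t)t^{-d}\Psi_\xi(t)\,dt,\qquad
\Psi_\xi(t)=\int\hat\chi_d(\lambda+\xi)q(\lambda)e^{i\lambda t}d\lambda .
\]
We split the first integral at $t_0=\frac12\min\operatorname{supp}\chi$.

Write $\Psi_\xi=a_\xi e_\xi$, where $a_\xi(t)=\int\hat\chi_d(\mu)q(\mu-\xi)e^{i\mu t}d\mu$. The function $\hat\chi_d$ decays rapidly and $|1-H_1-H_2|<1$, so $|a_\xi|+|a_\xi'|\lesssim\jx^{1-H_1-H_2}$. By an integration by parts, the function $c\jx^{H_1+H_2-1}\one_{(t_0,L]}t^{-d}\Psi_\xi$ satisfies the hypothesis of Lemma \ref{lem:osc} at frequency $\jx$. That lemma gives the required bound for the integral over $(t_0,L]$.

The Fourier transform of $q$ is a homogeneous distribution, and hence a smooth function away from the origin. So for $t\le t_0$ we have $\Psi_\xi(t)=\int\check q(t-s)\chi_d(s)e^{-i\xi s}ds$ with $\check q$ smooth on $(-\infty,0)$. Two integrations by parts give $|\Psi_\xi|+|\Psi_\xi'|\lesssim\jx^{-2}$ on $[0,t_0]$. Let $\varphi=\one_{(0,t_0]}t^{-d}\Psi_\xi$. We split its Fourier integral at $t_0\wedge|\lambda|^{-1}$ and integrate by parts on the second piece, which yields
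\[
|\hat\varphi(\lambda)|\lesssim\jx^{-2}\langle\lambda\rangle^{-\min(1,1-d)} .
\]
Since $\min(1,1-d)>H_2$, it follows that $[\varphi]_{H_2}\lesssim\jx^{-2}$. By \eqref{eq:dual}, $|\int g\varphi|^2\lesssim\jx^{-4}\|g\|_{H_2}^2$. This suffices, because $m_2(\jx)\gtrsim\jx^{-2}$ by \eqref{eq:m}.
\end{proof}

We can now bound the error probability for an arbitrary deterministic scheme. Define
\[
\cD(h)=\int_1^\infty m_1(\xi)m_2(\xi)\,(h^2\wedge\xi^{-2})\,d\xi .
\]

\begin{proposition}\label{prop:two}
There are $C,h_*>0$ as in Theorem \ref{thm:lower} such that every deterministic scheme and every estimator satisfy $p(h)\ge\frac18e^{-C\cD(h)}$ for $0<h\le h_*$.
\end{proposition}
\begin{proof}
Let $(f_i)$ and $(g_j)$ be orthonormal bases of $(\mathcal V_1,\|\cdot\|_{H_1})$ and $(\mathcal V_2,\|\cdot\|_{H_2})$. Discard the observation $X^2_0=0$. A linear bijection which does not depend on $\theta$ maps the data to the centered Gaussian vector
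\[
\bigl(B^1_\theta,\ (B^1(f_i(\cdot-\theta)))_i,\ (B^2(g_j))_j\bigr).
\]
Let $\Sigma_\theta$ be its covariance matrix, and let $c_{ij}(\theta)=\E\{B^1(f_i(\cdot-\theta))B^2(g_j)\}$.

\textbf{Step 1: the eigenvalues of $\Sigma_\theta$ are bounded below.}
Let $F=y\one_{(0,\theta]}+f(\cdot-\theta)$ with $y\in\R$, $f\in\mathcal V_1$ and $\theta\in J$. Apply \eqref{eq:dual} to $F$ and a fixed smooth function of integral one supported in $(0,\min J)$. This gives $|y|\lesssim\|F\|_{H_1}$, and then $\|f\|_{H_1}\lesssim\|F\|_{H_1}$ by the triangle inequality. By \eqref{eq:maxcor}, for $g\in\mathcal V_2$,
\[
\E(B^1(F)+B^2(g))^2\ge(1-|\rho|)(\|F\|_{H_1}^2+\|g\|_{H_2}^2)
\gtrsim y^2+\|f\|_{H_1}^2+\|g\|_{H_2}^2 .
\]

\textbf{Step 2: the Kullback--Leibler divergence.}
Let $0<h\le1$ and $\theta\in J_h:=J\cap(J-h)$. Let $\mathcal K(\theta,h)$ be the divergence between the laws of the data under $\theta$ and $\theta+h$, and put $\Delta=\Sigma_{\theta+h}-\Sigma_\theta$. The sum of the divergences in the two directions is $\frac12\|\Sigma_\theta^{-1/2}\Delta\Sigma_{\theta+h}^{-1/2}\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. By Step 1, $\mathcal K(\theta,h)\lesssim\|\Delta\|_F^2$.

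The blocks of $\Delta$ indexed by $(f_i,f_{i'})$ and by $(g_j,g_{j'})$ vanish. By translation invariance of $\|\cdot\|_{H_1}$, the entries of the first row are
\[
(\theta+h)^{2H_1}-\theta^{2H_1},\qquad
\langle\one_{(-\theta-h,-\theta]},f_i\rangle_{H_1},\qquad
\E\{(B^1_{\theta+h}-B^1_\theta)B^2(g_j)\}.
\]
By Bessel's inequality their squares sum to $O(h^{2H_1})$. Therefore
\begin{equation}\label{eq:KL}
\mathcal K(\theta,h)\lesssim h^{2H_1}+\sum_{i,j}|c_{ij}(\theta+h)-c_{ij}(\theta)|^2 .
\end{equation}

\textbf{Step 3: averaging over the lag.}
A smooth $F$ supported in $\{\chi=1\}$ equals $(2\pi)^{-1}\int\hat F(-\xi)\chi e_\xi\,d\xi$, with convergence in $C^1$. Hence $\E\{B^1(F)B^2(g)\}=(2\pi)^{-1}\int\hat F(-\xi)\nu_g(\xi)d\xi$. Applying this to mollifications of $f_i(\cdot-\theta)$, we get
\[
c_{ij}(\theta)=\frac1{2\pi}\int\hat f_i(-\xi)\nu_{g_j}(\xi)e^{i\xi\theta}d\xi,\qquad\theta\in J .
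\]
The passage to the limit is justified by \eqref{eq:fhat} and Lemma \ref{lem:nu}: for a fixed scheme the integrand is $O(\jx^{-1-H_1-H_2})$. The right side is defined for all $\theta\in\R$, so Plancherel's theorem gives
\[
\sum_{i,j}\int_{J_h}|c_{ij}(\theta+h)-c_{ij}(\theta)|^2d\theta
\le\frac1{2\pi}\int\sum_i|\hat f_i(-\xi)|^2\sum_j|\nu_{g_j}(\xi)|^2\,|e^{i\xi h}-1|^2d\xi .
\]
For a complex-valued linear functional on a real Hilbert space, the sum of its squared moduli over an orthonormal basis is at most twice its squared norm. By \eqref{eq:fhat} and Lemma \ref{lem:nu}, the last expression is thus
\[
\lesssim\int\jx^{-2}m_1(\jx)m_2(\jx)(1\wedge h^2\xi^2)\,d\xi\lesssim\cD(h).
\]
Here the part $|\xi|\le1$ is dominated by the part $1\le\xi\le2$, by \eqref{eq:m}. Together with \eqref{eq:KL}, this proves
\begin{equation}\label{eq:avKL}
\int_{J_h}\mathcal K(\theta,h)\,d\theta\lesssim h^{2H_1}+\cD(h).
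\end{equation}

\textbf{Step 4: conclusion.}
For $\theta\in J_{2h}$, Lemma \ref{lem:BH} gives
\[
\PP_\theta\{|\tilde\theta-\theta|\ge h\}+\PP_{\theta+2h}\{|\tilde\theta-\theta-2h|\ge h\}\ge\tfrac12e^{-\mathcal K(\theta,2h)} .
\]
We integrate over $J_{2h}$ and use Jensen's inequality, \eqref{eq:avKL} and $\cD(2h)\le4\cD(h)$. For small $h$ we obtain $2|J|p(h)\ge\frac12|J_{2h}|\exp(-Ch^{2H_1}-C\cD(h))$. It remains to choose $h_*$ so that $|J_{2h}|\exp(-Ch^{2H_1})\ge|J|/2$ for $h\le h_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $p_\cT(h)$ be the average error probability conditionally on the observation times, so that $p(h)=\E p_\cT(h)$. By independence, Proposition \ref{prop:two} applies to $p_\cT(h)$. By Markov's inequality, $p_\cT(h)\le2p(h)$ with probability at least $1/2$. On that event $C\cD(h)\ge\log\frac1{16p(h)}$. Hence
\begin{equation}\label{eq:markov}
\sqrt{\log^+\frac1{16p(h)}}\lesssim\E\sqrt{\cD(h)},\qquad0<h\le h_* .
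\end{equation}
Splitting $\cD(h)$ into dyadic pieces and using \eqref{eq:m}, we have
\[
\sqrt{\cD(h)}\le2\sum_{j\ge0}\sqrt{m_1(2^j)m_2(2^j)}\;2^{j/2}(h\wedge2^{-j}).
\]
Now $\int_0^\infty(h\wedge2^{-j})h^{-3/2}dh=4\cdot2^{-j/2}$. By the Cauchy--Schwarz inequality and \eqref{eq:m},
\[
\int_0^\infty\sqrt{\cD(h)}\,\frac{dh}{h^{3/2}}\le8\sum_{j\ge0}\sqrt{m_1(2^j)m_2(2^j)}\lesssim\sqrt{N_1N_2}.
\]
Taking expectations and using \eqref{eq:markov} proves \eqref{eq:main}.
\end{proof}

For later use we note that conditioning and Jensen's inequality also give, for every sampling scheme,
\begin{equation}\label{eq:jensen}
p(h)\ge\tfrac18\exp(-C\,\E\cD(h)),\qquad0<h\le h_* .
\end{equation}

\begin{remark}
Short gaps are necessary for fast rates. Suppose that $H_1+H_2>1/2$, that $N_l\le n_l$, and that all gaps have length at least $\ell$. Then $m_l(\xi)\le n_l(1\wedge(\xi\ell)^{-2H_l})$, so $\cD(h)\lesssim n_1n_2h^2/\ell$. By \eqref{eq:jensen} no estimator has a rate faster than $(\ell/(n_1n_2))^{1/2}$. Thus the rate $1/(n_1n_2)$ requires gaps of length $O(1/(n_1n_2))$.
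\end{remark}

\subsection{Proofs of Corollary \ref{cor:rate} and Theorem \ref{thm:test}(b)}

In both cases $\E\sqrt{N_1N_2}\le\sqrt{n_1n_2}$. We write $p_n$ for the function $p$ at step $n$.

\begin{proof}[Proof of Corollary \ref{cor:rate}]
The function $p$ is nonincreasing and $\int_h^{4h}y^{-3/2}dy=h^{-1/2}$. Restricting the integral in \eqref{eq:main} to $[h,4h]$ gives the first assertion.

Suppose that the set $E$ in the second assertion has positive measure. By Lebesgue's density theorem we can choose $J$ so that $J\setminus E$ has measure at most $|J|/32$. By dominated convergence, $\limsup_np_n(x/(n_1n_2))\le1/32$ for every $x>0$. For small $x$ this contradicts the first assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}(b)]
If \eqref{eq:tail} holds for $x\ge x_0\ge1$, then $\limsup_np_n(x/(n_1n_2))\le e^{-\phi(x)}$ for these $x$. Substitute $h=x/(n_1n_2)$ in \eqref{eq:main} and apply Fatou's lemma:
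\[
\int_{x_0}^\infty\sqrt{(\phi(x)-\log16)^+}\,x^{-3/2}dx\le C .
\]
Hence $\int_1^\infty\sqrt{\phi(x)}\,x^{-3/2}dx$ is finite.
\end{proof}

\subsection{An error bound for the estimator}

The next proposition reduces the upper bounds to a property of the observation times.

\begin{proposition}\label{prop:upper}
Let Assumption \ref{ass:X} hold with $\rho\ne0$, and fix a tuning. Suppose that there are numbers $\pi_k$ such that, for all large $n$,
\[
\PP\{(k,\tau)\text{ is not covered}\}\le\pi_k\qquad(1\le k\le K,\ \tau\in\cG_k).
\]
Then there is $c>0$ such that, for all sufficiently large $j$,
\[
\limsup_{n\to\infty}\,\sup_{\theta\in\Theta}\PP_\theta\{|\hat\theta_n-\theta|\ge2^{j+1}w_ju_n\}\le e^{-cM_j}+\sum_{k\ge j}\pi_k .
\]
\end{proposition}
\begin{proof}
Let $\epsilon=|\rho|\gamma_*/8$, and choose $R$ so that $|\gamma(y)|\le\gamma_*/4$ for $|y|>R$. By \eqref{eq:tuning},
\begin{equation}\label{eq:sizes}
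h_K\lesssim u_n\log^4(1/u_n),\qquad\log^2(1/u_n)\le M_K\lesssim\log^8(1/u_n).
\end{equation}
For a covered pair $(k,\tau)$, let $Y^l\in\R^{M_k}$ consist of the increments of $B^l$ which enter \eqref{eq:U}, divided by $h_k^{H_l}$. Put $Z_k(\tau)=Y^1\cdot Y^2/M_k$, and let $\bar Z_k(\tau)$ be its conditional mean given the observation times. All estimates below are uniform in $\theta$ and in the covered pairs.

\textbf{The drift.} The increments in \eqref{eq:U} are over intervals of length at most $3h_k$. The drifts are Lipschitz, and $B^l$ is H\"older continuous on $[0,L+\delta]$ of every order below $H_l$. So for small $\eta>0$ and a finite random variable $C'$ not depending on $n,k,\tau,\theta$,
\[
\biggl|\frac{\cU_k(\tau)}{\sigma_1\sigma_2h_k^{H_1+H_2}}-Z_k(\tau)\biggr|\le C'h_K^{1-(H_1\vee H_2)-\eta}.
\]
The right side is at most $\epsilon/2$ on an event $\Omega_n$ with $\PP(\Omega_n)\to1$.

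\textbf{The mean.} Moving an endpoint by at most $h_k/k$ changes a coordinate of $Y^l$ by at most $k^{-H_l}$ in $L^2$. We may thus compare with increments of length exactly $h_k$, starting at $s_i+\theta^+$ for $B^1$ and at $s_i+\tau+\theta^-$ for $B^2$. These points lie in $[T/4,T+2\delta]$ and differ by $\tau-\theta$. By Lemma \ref{lem:gamma}(1),
\[
|\bar Z_k(\tau)-\rho\gamma((\tau-\theta)/h_k)|\le Ck^{-(H_1\wedge H_2)}+o(1).
\]
Take $j$ so large that $w_j\ge3R$ and that this bound is at most $\epsilon/2$ for $k\ge j$ and large $n$.

\textbf{The fluctuation.} Given the times, each coordinate of $Y^l$ has variance at most $9$. Different coordinates come from intervals $I,I'$ at distance at least $\sqrt{u_n}/2$. The covariance of the increments of $B^l$ over such intervals is $H_l(2H_l-1)\int_I\int_{I'}|s-t|^{2H_l-2}ds\,dt$. So the off-diagonal covariances of $Y^l$ are $O((h_K/\sqrt{u_n})^{2-2H_l})$, which is $o(1/M_K)$ by \eqref{eq:sizes}. For large $n$ the absolute row sums of the covariance matrix are therefore at most $10$.

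Call a covered pair \emph{inaccurate} if $|Z_k(\tau)-\bar Z_k(\tau)|\ge\epsilon$. By Lemma \ref{lem:conc}, a given pair is covered and inaccurate with probability at most $4e^{-2c_0M_k}$, where $c_0>0$ depends only on $\epsilon$.

\textbf{The search.} By Lemma \ref{lem:gamma}(2) there is $\tau_k^*\in h_k\Z$ with $|\gamma((\tau_k^*-\theta)/h_k)|\ge\gamma_*$. It satisfies $|\tau_k^*-\theta|\le Rh_k$, so $\tau_k^*\in\cG_k$ for large $n$. Consider the event on which $\Omega_n$ holds and
\begin{itemize}
\item[(i)] $(k,\tau_k^*)$ is covered for $j\le k\le K$;
\item[(ii)] no covered pair $(K,\tau)$ is inaccurate;
\item[(iii)] no covered pair $(k,\tau)$ with $j\le k<K$ and $|\tau-\theta|\le2w_kh_k$ is inaccurate.
\end{itemize}
Its complement has probability at most
\[
\PP(\Omega_n^c)+\sum_{k\ge j}\pi_k+Cu_n^{-1}e^{-2c_0M_K}+\sum_{k\ge j}20w_ke^{-2c_0M_k}.
\]
The first and third terms tend to zero, the latter by \eqref{eq:sizes}. Since $w_k\le k$ and $M_k\ge M_j\vee2^{k/2}$, the last term is at most $e^{-c_0M_j}$ for large $j$.

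Work on this event, and measure $|\cU_k|$ in the unit $|\sigma_1\sigma_2\rho|\gamma_*h_k^{H_1+H_2}$. Then $|\cU_k(\tau_k^*)|\ge3/4$. If $\tau$ is in the range of (ii) or (iii) and $|\tau-\theta|>Rh_k$, then $|\cU_k(\tau)|\le1/2$, whether or not $(k,\tau)$ is covered. In particular $|\hat\theta^{(K)}-\theta|\le Rh_K$.

Suppose that $j\le k<K$ and $|\hat\theta^{(k+1)}-\theta|\le Rh_{k+1}=2Rh_k$. As $w_k\ge3R$, the search window at level $k$ contains $\tau_k^*$ and lies within $2w_kh_k$ of $\theta$. Hence $|\hat\theta^{(k)}-\theta|\le Rh_k$. By induction this holds for $k=j$. The remaining steps stay within their windows, so
\[
|\hat\theta_n-\theta|\le Rh_j+\sum_{k<j}w_kh_k<2w_jh_j=2^{j+1}w_ju_n .\qedhere
\]
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Coprime lattices}

\begin{proof}[Proof of Theorem \ref{thm:test}(a)]
Replacing $\phi(x)$ by $\phi(x)\vee\sqrt x$, we may assume $\phi(x)\ge\sqrt x$.

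\textbf{The tuning.} By the integral condition, the numbers $a_k=(2^{-k}\phi(2^k))^{1/2}$ are summable. Choose $1<k_1<k_2<\cdots$ with $\sum_{k\ge k_i}a_k\le2^{-i}$, and let $w_k=1+\#\{i:k_i\le k\}$. Then $\sum_kw_ka_k<\infty$. Put
\[
M_k=\lceil w_k^2\phi(2^k)\rceil,\qquad b_k=(2^{-k}M_k)^{1/2}\le\sqrt2\,w_ka_k .
\]
The conditions \eqref{eq:tuning} hold, since $2^{k/2}\le\phi(2^k)\le2^k\phi(1)$. Finally let
\[
\eta=24L\sum_{k\ge1}b_k,\qquad D=\frac{2\eta^2}T,\qquad u_n=\frac D{n_1n_2}.
\]

\textbf{The scheme.} For $k\le K$ let $P_{l,k}=\eta/(n_lb_kh_k)$. Then $P_{1,k}P_{2,k}h_k=T/(2M_k)$. Also $P_{l,k}\gtrsim(n_1\wedge n_2)/\log^4(n_1n_2)$, so $P_{l,k}\ge1$ for large $n$. Let $z_{1,k}$ be the largest power of $2$ not exceeding $P_{1,k}$, and let $z_{2,k}$ be the largest power of $3$ not exceeding $P_{2,k}$. With $\Lambda_{l,k}=z_{l,k}h_k\Z\cap[0,L-h_k]$, define
\[
\cT^l=\Bigl\{\frac{iL}{\lfloor n_l/2\rfloor}:0\le i\le\lfloor n_l/2\rfloor\Bigr\}
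\cup\bigcup_{k=1}^K\bigl(\Lambda_{l,k}\cup(\Lambda_{l,k}+h_k)\bigr).
\]
The equidistant part is included only for Proposition \ref{prop:B}. Since $\#\Lambda_{l,k}\le1+3Ln_lb_k/\eta$, we have $N_l\le n_l/2+2K+n_l/4\le n_l$ for large $n$.

\textbf{Every pair is covered.} Let $\tau\in\cG_k$. The integers $z_{1,k}$ and $z_{2,k}$ are coprime. By the Chinese remainder theorem, the numbers $s\in z_{1,k}h_k\Z$ with $s+\tau\in z_{2,k}h_k\Z$ form a doubly infinite arithmetic progression with difference
\[
z_{1,k}z_{2,k}h_k\in\Bigl(\frac T{12M_k},\frac T{2M_k}\Bigr].
\]
At least $M_k$ of them satisfy $s\wedge(s+\tau)\in[T/4,3T/4]$. For these we have $s\vee(s+\tau)\le L-T/8$, so for large $n$ they are matches. By \eqref{eq:sizes} their mutual distances exceed $\sqrt{u_n}$. Thus Proposition \ref{prop:upper} applies with $\pi_k=0$.

\textbf{The tail.} Let $x_j=2^{j+1}w_jD$. If $j$ is large and $x_j\le x<x_{j+1}$, the left side of \eqref{eq:tail} is at most $e^{-cM_j}$. On the other hand, by the monotonicity assumptions on $\phi$ and by \eqref{eq:tuning},
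\[
\phi(x)\le\phi(x_{j+1})\le4Dw_{j+1}\phi(2^j)\le cw_j^2\phi(2^j)\le cM_j
\]
for large $j$. This proves \eqref{eq:tail}.
\end{proof}

\subsection{Poisson sampling with echoes}

\begin{proof}[Proof of Theorem \ref{thm:echo}]
Note that $n^{2+\alpha}u_n^{1+\alpha}=1$ and $nh_K\to0$.

(a) Fix $k\le K$ and $\tau\in\cG_k$, and put $\ell=h_k/(2k)$. Let $s\in\ell\Z$ satisfy $s\wedge(s+\tau)\in[T/4,3T/4]$. Then $s$ is a match if $\Pi^1$ has a point in $[s,s+\ell)$, $\Pi^2$ has a point in $[s+\tau,s+\tau+\ell)$, and the delays of both echoes lie in $[h_k,h_k+\ell]$. These events are independent for different $s$. The number of suitable points of $\Pi^l$ is Poisson with mean
\[
n\ell\cdot\PP\{nh_k\le V_t\le n(h_k+\ell)\}\gtrsim k^{-2}(nh_k)^{1+\alpha_l}.
\]
So each of the events has probability at least $ck^{-4}(nh_k)^{2+\alpha}$.

Cut the range of $s$ into $2M_k$ intervals of length $T/(4M_k)$. For large $n$ this length exceeds $\sqrt{u_n}$, and each interval contains at least $ck/(M_kh_k)$ points of $\ell\Z$. A given interval therefore contains no match with probability at most
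\[
\exp\bigl(-ck^{-3}n^{2+\alpha}h_k^{1+\alpha}/M_k\bigr)\le\exp(-c'k^{-3}2^{k/2}).
\]
If every second interval contains a match, then $(k,\tau)$ is covered. Hence Proposition \ref{prop:upper} applies with the summable sequence $\pi_k=M_k\exp(-c'k^{-3}2^{k/2})$, and (a) follows.

(b) Let $F_l(y)$ be the expected number of gaps in $\cI^l$ of length at most $y$. We claim that $F_l(y)\lesssim n(ny)^{\alpha_l}$ for all $y>0$. For $ny\ge1$ this follows from $\E N_l\lesssim n$. For $ny<1$ we count the pairs of observation times at distance at most $y$. Pairs formed by a point and its own echo contribute at most $nL(ny)^{\alpha_l}$ in expectation. The points and echoes together have intensity at most $2n$. So, by the formula for the second factorial moment of a marked Poisson process, pairs arising from two different points of $\Pi^l$ contribute $O(n^2y)$. Pairs containing $0$ or $L$ contribute $O(ny)$. This proves the claim.

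Since $\alpha_l<2H_l$, it follows that
\[
\E m_l(\xi)\le\sum_{j\ge0}2^{-2H_l(j-1)}F_l(2^j/\xi)\lesssim n(n/\xi)^{\alpha_l}.
\]
The two sets of times are independent and $0<\alpha<1$, so
\[
\E\cD(h)\lesssim n^{2+\alpha}\int_0^\infty\xi^{-\alpha}(h^2\wedge\xi^{-2})\,d\xi
\lesssim n^{2+\alpha}h^{1+\alpha}=(h/u_n)^{1+\alpha}.
\]
Now (b) follows from \eqref{eq:jensen}.
\end{proof}

\subsection{Verification of (B1)--(B4)}

We finally check that both examples lie within the scope of Chiba's theorem.

\begin{proposition}\label{prop:B}
Let $H_1,H_2>1/2$, and let $\zeta>0$ satisfy $(1-\zeta)(2-(H_1\vee H_2))>1$. The coprime scheme with $n_1=n_2=n$ and Poisson sampling with echoes both satisfy {\rm(B1)--(B4)} with $v_n=n^{-1+\zeta}$.
\end{proposition}
\begin{proof}
Condition (B1) holds by construction, and (B4) holds because $\E N_l\lesssim n$.

Each scheme refines an equidistant or a Poisson scheme of frequency proportional to $n$. Refinement increases neither $r_n$ nor, since $2H_l>1$, the sums $S_l$. Hence $r_n=O_p(n^{-1}\log n)$. Moreover, with probability tending to one, $N_l\le Cn$ and $S_l\le Cn^{1-2H_l}$. In the Poisson case the last bound is the law of large numbers for exponential spacings.

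For $b>1$, Jensen's inequality gives, with probability tending to one,
\[
\sum_{I\in\cI^l,\,I\subset[T/2,T]}|I|^b\ge N_l^{1-b}(T/2-2r_n)^b\ge cn^{1-b}.
\]
Taking $b=H_1+H_2$ proves (B2). Taking $b=2H_l$ shows that the ratio in (B3) is $O_p(n^{-\mu}(\log n)^{1+\mu})$. So (B3) holds with any $\mu'\in(\mu,\mu/(1-\zeta))$.
\end{proof}

\end{document}
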